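# Phase Diagram of Training Failure for Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks trained by gradient flow are expected to fit their training data. The known examples in which training fails with high probability at large width use piecewise linear activations, and for smooth activations the question has been open outside the kernel regime. We answer it negatively. For any three or more distinct positive inputs, there is an open set of labels on which a two-layer tanh network with Xavier initialization converges to a strictly positive loss, with probability tending to one as the width grows. We identify the limit. Throughout the condensed regime of the phase diagram of Chen et al. [1], it is the best linear fit. At the Gaussian Xavier point, and in a strip beyond the condensed regime, it is the best cubic fit. The latter failure is caused by a delayed condensation: a single neuron becomes nonlinear and forces all the others to align, after which none of them can help to fit the data.

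## 1 Introduction

A central observation in deep learning is that overparameterized Neural Networks (NNs) reach zero training loss, although the loss is not convex. For two-layer NNs, the Neural Tangent Kernel theory proves this when the input weights are of order one and barely move [2, 3]. Mean-field theory gives a conditional explanation when these weights move by an amount of order one [4, 5]. Neither theory covers input weights that shrink as the width $m$ grows. This is the case for small initialization, and also for the Xavier scheme [6], which was designed with tanh in mind and gives both layers variance about $2/m$. We study the following question.

> Fix a smooth activation and a finite data set that the network can fit. Does Gradient Flow (GF) from Xavier or smaller Gaussian initialization reach zero loss once the width is large enough?

There are good reasons to expect so. The landscape has no spurious valleys at large width [7], and a Gaussian initialization supplies neurons of every orientation. Moreover, the failure found for ReLU networks in [8] was attributed there to non-differentiability.

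We show that the answer is no. Our starting point is the observation of Chen, Li, Luo, Zhou and Xu [1] that small neurons all obey nearly the same linear equation, which condenses them on a line. They use it to describe the first $O(\log m)$ units of time. We use it to determine the limit $t\to\infty$, with two results.

Firstly, condensation can be irreversible. In the whole condensed regime, a sign condition on the labels forces convergence to the best linear fit.

Secondly, at the Gaussian Xavier scale there is no initial condensation, and the Gaussian tails do let one neuron leave the linear plateau. That neuron generates a diverging linear term. To cancel it, the other neurons condense, and the network remains trapped at the best cubic fit.

| Initialization (output scale $\nu$, input scale $\varepsilon$) | Example | Limit |
|---|---|---|
| Gaussian, condensed regime of [1] | $\nu=\varepsilon=1/m$ | linear fit |
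| Gaussian, $\nu\asymp\varepsilon\asymp m^{-1/2}$ | Xavier normal | cubic fit |
| Gaussian, $\nu\lesssim\varepsilon$, $m^{-1/2}\ll\varepsilon\le m^{-3/8-c}$ | $\nu=\varepsilon=m^{-2/5}$ | cubic fit |
| Bounded by $O(m^{-1/2})$, large labels | Xavier uniform | linear fit |

*Table 1: Limits of GF on an open set of labels.*

Section 2 reviews related works and Section 3 sets up the problem. Section 4 states the results, Section 5 outlines the proofs, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Related Works

The closest results concern piecewise linear activations. Holzmüller and Steinwart [9] showed that wide (leaky) ReLU networks with He initialization and zero initial biases fail on certain univariate data, because their kinks do not move far enough. Boursier and Flammarion [8] gave three data points on which ReLU networks of any width, from a small initialization with $|a_k|\ge\|w_k\|$, converge to the least squares line. The idea that alignment can remove orientations needed later is theirs. Our activation is analytic, our initialization has full support, and in the cubic trap the alignment occurs long after the initial stage. Non-convergence to the optimal risk of a given architecture is studied in [10, 11]. On the positive side, the mean-field theorems of [4, 5] cover sigmoidal activations, but they use a different scaling and assume that the flow converges.

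Phase diagrams were introduced for ReLU networks by Luo et al. [12] and extended to smooth activations in [1]. Chen, Luo and Wang [13] followed small initialization up to the plateau at the linear fit. They proved that this plateau lasts much longer than $\log m$ and treated the departure from it heuristically. Theorem 1 below shows that it can last forever.

Our trajectories diverge in parameter space. Such divergence is studied in [14], and Martinelli et al. [15] describe channels in which output weights diverge while input weights merge. They find experimentally that training enters these channels. We prove that a suboptimal channel attracts the flow with probability tending to one as $m\to\infty$.

Two further ingredients have precedents. Our nearly conserved quadratic forms are variants of balancedness [16]. The selection of one neuron by superlinear growth is familiar from tensor decomposition [17].

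## 3 Preliminaries

### 3.1 Notations

We put $L=\log m$. A dot denotes $d/dt$, and $z_\pm=\max(\pm z,0)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the constants $c,C>0$, never depend on $m$ or $t$. The symbol $o(1)$ denotes a quantity bounded by a deterministic sequence tending to zero as $m\to\infty$. An event holds *with high probability* if its probability tends to one as $m\to\infty$.

### 3.2 Problem Setup

Let $\rho$ be a probability measure on $\mathbb R$, for instance the empirical measure of the inputs, and let $y\in L^2(\rho)$ be the labels. Inner products and norms of functions are taken in $L^2(\rho)$. The model and its GF are
$$
f_t(x)=\sum_{k=1}^m a_k\sigma(w_kx),\qquad \mathcal R=\tfrac12\|y-f_t\|^2,\qquad \dot\theta_k=-\nabla_{\theta_k}\mathcal R,\qquad \theta_k=(a_k,w_k).
$$
The flow exists for all time, since its displacement is at most $\sqrt{t\mathcal R(0)}$.

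*Gaussian initialization* means independent $a_k(0)\sim\mathcal N(0,\nu^2)$ and $w_k(0)\sim\mathcal N(0,\varepsilon^2)$, where the finite limits
$$
\gamma_1=\lim_{m\to\infty}-\frac{\log\nu}{\log m},\qquad \gamma_2=\lim_{m\to\infty}-\frac{\log\varepsilon}{\log m}
$$
exist. The coordinates of [1] are $\gamma=\gamma_1+\gamma_2$ and $\gamma'=\gamma_1-\gamma_2$, and the condensed regime is $\gamma>1$, $\gamma'<\gamma-1$. Xavier initialization has variance $2/(m+1)$ in both layers, so it lies at the corner $(\gamma,\gamma')=(1,0)$. It should not be confused with LeCun's scheme, for which $\varepsilon\asymp1$.

## 4 Main Results

### 4.1 Activation function and input

**Assumption 1.** The activation is odd and real analytic, with $\sigma(z)=z+\sigma_3z^3+\sigma_5z^5+\cdots$ and $\sigma_3\sigma_5\ne0$.

**Assumption 2.** The measure $\rho$ has compact support, $\|x\|=1$, and $x,x^3,x^5$ are linearly independent in $L^2(\rho)$.

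Assumption 1 holds for $\tanh$, $\arctan$ and $\sin$. The normalization $\|x\|=1$ can be arranged by replacing $\sigma(z)$ with $\sigma(cz)/c$ and rescaling inputs, labels and time.

Let $\Pi_j$ be the orthogonal projection onto odd polynomials of degree at most $j$. Define the orthogonal functions
$$
e_1=x,\qquad e_3=\sigma_3(I-\Pi_1)x^3,\qquad e_5=\sigma_5(I-\Pi_3)x^5,
$$
and the label coefficients
$$
Y=-\langle y,e_1\rangle,\qquad \eta=\langle y,e_3\rangle,\qquad \kappa_0=-\langle y,e_5\rangle .
$$
We state the results for positive coefficients. They also hold for $-y$, by the symmetry $a\mapsto-a$.

### 4.2 Regime Characterization at Final Stage

**Theorem 1 (Linear trap).** *Under Assumptions 1 and 2, let $Y>0$ and $\eta>0$. Suppose that one of the following holds.*

*(a) The initialization is Gaussian with $\gamma>1$ and $\gamma'<\gamma-1$.*

*(b) The initial weights are independent, symmetric, bounded by $g/\sqrt m$, with variances $\gtrsim1/m$, and $Y\ge700g^2$.*

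*Then, with high probability, as $t\to\infty$,*
$$
f_t\to\Pi_1y,\qquad \max_k|w_k|\to0,\qquad \max_k|a_k|\to\infty .
$$

For tanh, part (a) applies to the labels $y=\pm x^3$.

**Theorem 2 (Cubic trap).** *Under Assumptions 1 and 2, for every $M\ge1$ there is $\eta_0=\eta_0(\sigma,\rho,M)>0$ with the following property. Let*
$$
\|y\|\le M,\qquad Y,\kappa_0\ge1/M,\qquad 0<\eta<\eta_0 .
$$
*Let the initialization be Gaussian with $\gamma_2>3/8$. Suppose that either $\nu\asymp\varepsilon\asymp m^{-1/2}$, or $\nu\lesssim\varepsilon$ and $m\varepsilon^2\to\infty$. Then, with high probability, as $t\to\infty$,*
$$
f_t\to\Pi_3y,\qquad \max_k|w_k|\to0,\qquad \max_k|a_k|\to\infty .
$$

**Corollary (Xavier initialization).** *Take $\sigma=\tanh$ and any $n\ge3$ distinct positive inputs. Every label vector can be fitted exactly at width $n$. Nevertheless, on a nonempty open set of label vectors, GF from either Gaussian or uniform Xavier initialization satisfies, with high probability,*
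$$
\inf_{t\ge0}\mathcal R(t)\ge\frac{\kappa_0^2}{2\|e_5\|^2}>0 .
$$

*Proof.* All odd Taylor coefficients of tanh are nonzero. A vector orthogonal to every $(\tanh(wx_i))_i$ is therefore orthogonal to all odd powers, and so vanishes. This gives exact fitting.

For large $M$, the strict versions of the label conditions in Theorem 2, together with $Y>4200$, define a nonempty open set. Apply Theorem 2, and Theorem 1(b) with $g^2=6$. Both limits are orthogonal to $e_5$. ∎

**Remark 1.** If $\rho$ is symmetric and $y$ is odd, trainable biases initialized at zero have zero gradient for all time. The theorems then hold for the usual network with biases. They also hold for inputs on a line through the origin of $\mathbb R^d$, since only the weight components along that line move.

**Remark 2.** It was conjectured in [1] that the relative displacement of the input weights stays bounded on the critical boundary. Step 2 of Appendix C.3 shows that in Theorem 2 it reaches a positive power of $m$. The conjecture thus fails at the Xavier point for these data.

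## 5 Technique Overview

We first rewrite the dynamics. Put $u_k=w_k^2$, $p_k=a_kw_k$ and $S=\sum_k|\theta_k|^2$. For small $u=w^2$, write
$$
\sigma(wx)=w\,\alpha(u)\,(e_1+\varphi(u)),\qquad x\sigma'(wx)=\beta(u)\,(e_1+\psi(u)),
$$
with $\varphi,\psi\perp e_1$. Then $\alpha,\beta=1+O(u)$, and
$$
\varphi(u)=(u+O(u^2))e_3+u^2e_5+O(u^3),\qquad \psi(u)=(3u+O(u^2))e_3+5u^2e_5+O(u^3). \tag{5.1}
$$
Let $r=y-f_t$, whose norm is nonincreasing, and set
$$
\ell=-\langle r,e_1\rangle,\qquad \mu=\langle r,e_3\rangle,\qquad \kappa=-\langle r,e_5\rangle,\qquad \Lambda(t)=\int_0^t\ell .
$$
The forces on a neuron are
$$
\begin{aligned}
h(u)&=\langle r,e_1+\varphi(u)\rangle=-\ell+\mu u-\kappa u^2+O(|\mu|u^2+u^3),\\
q(u)&=\langle r,e_1+\psi(u)\rangle=-\ell+3\mu u-5\kappa u^2+O(|\mu|u^2+u^3).
\end{aligned}\tag{5.2}
$$
These expansions may be differentiated in $u$. Write $\alpha_k=\alpha(u_k)$, $\beta_k=\beta(u_k)$, $A_k=\alpha_k^2u_kh(u_k)$ and $B_k=\beta_k^2a_k^2q(u_k)$. The exact equations are
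$$
\begin{gathered}
\dot a_k=\alpha_kw_kh(u_k),\qquad \dot w_k=\beta_ka_kq(u_k),\\
\dot r=-\sum_k\big[A_k(e_1+\varphi(u_k))+B_k(e_1+\psi(u_k))\big],\qquad \dot\ell=\sum_k(A_k+B_k).
\end{gathered}\tag{5.3}
$$
Projecting $f_t$ gives
$$
\ell=Y+\sum_k\alpha_kp_k,\qquad \mu=\eta-\Gamma\sum_kp_ku_k(1+O(u_k)),\qquad \kappa=\kappa_0+O\Big(\sum_k|p_k|u_k^2\Big), \tag{5.4}
$$
where $\Gamma=\|e_3\|^2$.

### 5.1 Linear Trap

To first order, every neuron solves $\dot\theta_k=-\ell J\theta_k$, where $J(a,w)=(w,a)$. This is the effective linear dynamics of [1], run with the clock $\Lambda$. It drives neurons into the cone
$$
\mathcal C=\{(a,w):3aw+2w^2\le0\},
$$
where the cubic force pushes $w$ towards zero. Only a neuron outside $\mathcal C$, which we call a *straggler*, can escape. We show that the neurons inside $\mathcal C$ keep $\ell$ large enough to shrink every straggler forever.

### 5.2 Cubic Trap

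At the Gaussian Xavier scale, the largest stragglers do grow. One of them escapes while the others are still within a polylogarithmic factor of $\varepsilon$. The quintic force then pins it near $u_1=3\mu/(5\kappa_0)$. Afterwards $|a_1|\to\infty$ with $p_1u_1\asymp1$, so its linear coefficient $p_1$ diverges. By (5.4) the other neurons must cancel $p_1$. This makes $\Lambda$ grow and condenses them.

Their condensation begins when $p_1\asymp |a_1|^{2/3}$ exceeds $m\varepsilon^2$. A second escape needs $\int\mu\,dt\asymp a_1^2$ to reach about $\varepsilon^{-2}$. The first event precedes the second when $\gamma_2>3/8$. Four sign conditions on the residual then keep the configuration trapped for all time.

## 6 Conclusions

Large width, an analytic activation and a standard Gaussian initialization do not together guarantee that GF fits three data points. The condensation mechanism of [1] determines the final predictor in our examples. Across the boundary of the condensed regime with $\gamma'\ge0$, that predictor changes from the linear fit to the cubic fit.

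The examples are univariate and concern GF. We do not treat generic multivariate data, a fixed step size, the range $0<\gamma_2\le3/8$, or $\nu\gg\varepsilon$ outside the condensed regime.

## Appendix A. Several Estimates on the Initial Stage

Throughout, $m$ is large and $S_0=S(0)$.

**Lemma A.1 (Initial parameters).** *In both theorems, with high probability,*
$$
\|f_0\|=o(1),\quad \max_ku_k(0)\le m^{-3/4},\quad \sum_k(a_k(0)-w_k(0))^2\ge\frac{S_0}2\ge m^{-C},\quad \max_k|\theta_k(0)|^2\lesssim \frac{S_0L}m .
$$
*In the Gaussian case, write $\theta_k(0)=\operatorname{diag}(\nu,\varepsilon)G_k$. Then also*
$$
\max_k|G_k|^2\le3L,\qquad S_0=m(\nu^2+\varepsilon^2)(1+O(m^{-1/4})),\qquad \Big|\sum_kp_k(0)\Big|\le m^{-1/4}S_0 .
$$

*Proof.* We have $\mathbb P(|G_k|^2>3L)=m^{-3/2}$, so a union bound controls the maxima. Chebyshev's inequality controls the sums. Conditionally on the input weights, $\mathbb E\|f_0\|^2\lesssim\sum_k\operatorname{Var}(a_k(0))\,u_k(0)=o(1)$. ∎

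We work on this event, so $\|r\|\le\|y\|+1$. Define
$$
\omega_k=\frac{|\dot\theta_k+\ell J\theta_k|}{|\theta_k|}\lesssim(|\ell|+|\mu|+u_k)u_k\lesssim u_k,\qquad \Omega_k(t)=\int_0^t\omega_k .
$$
A neuron at the origin never moves and may be ignored. The next lemma is the Duhamel comparison of [1], with the clock $\Lambda$.

**Lemma A.2 (Real and linear dynamics).** *If $\ell\ge0$ on $[0,t]$, then*
$$
|\theta_k(t)-e^{-\Lambda J}\theta_k(0)|\le(e^{\Omega_k}-1)e^{\Lambda}|\theta_k(0)| .
$$
*The analogous bound holds from any starting time.*

*Proof.* Grönwall's inequality gives $|\theta_k|\le e^{\Lambda+\Omega_k}|\theta_k(0)|$. Insert this in Duhamel's formula and use $\|J\|=1$. ∎

Call a neuron *regular* if $\mu>0$ and $u\le c_*\mu$. By (5.2), we may choose $c_*$, depending only on $\sigma$, $\rho$ and the bound on $\|r\|$, so that in this range
$$
\alpha h=-c_1\ell+c_2\mu u,\qquad \beta q=-c_3\ell+3c_4\mu u,\qquad q'(u)\asymp\mu,\qquad q-h\asymp\mu u. \tag{A.1}
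$$
Here $c_1=\alpha$, $c_3=\beta$, and all $c_i\in[0.99,1.01]$.

**Lemma A.3 (The cone).** *Suppose that $\ell>0$ and that a neuron is regular on a time interval.*

*(i) Once in $\mathcal C$, it stays in $\mathcal C$.*

*(ii) In $\mathcal C$, the quantity $\varrho=5a^2-2u$ satisfies $\varrho\asymp a^2\asymp|\theta|^2$ and $\dot\varrho\asymp|p|(\ell+\mu u)$. Whenever $p\le0$, we have $\frac d{dt}|\theta|^2\le4.04\,\ell|p|$.*

*(iii) Outside $\mathcal C$, the quantity $P=|a+w|$ satisfies $|w|\le3P$, $|a|\le2P$ and $\dot P\le(-0.9\ell+4\mu u)P$.*

*Proof.* (i) At $w=0$, the derivative of $3p+2u$ is $-3a^2\ell<0$. At $a=-2w/3\neq0$, it is $u(3\alpha h-\frac43\beta q)$, which is negative by (A.1).

(ii) In $\mathcal C$ we have $u\le9a^2/4$. Apply (A.1) to $\dot\varrho=2p(5\alpha h-2\beta q)$ and to $\frac d{dt}|\theta|^2=2p(\alpha h+\beta q)$.

(iii) Since $\sigma$ is odd, we may assume $w>0$. Then $a>-2w/3$, which gives the first two bounds and $w+3a_+\le3P$. Hence
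$$
\dot P\le-\ell(c_1w+c_3a)+1.01\mu u(w+3a_+)\le-0.95\ell P+3.03\mu uP. \qquad ∎
$$

**Proposition A.4 (Linear stage).** *The first time $t_1$ at which $\ell=m^{-1/4}$ is finite. On $[0,t_1]$,*
$$
\max_ku_k\lesssim m^{-3/4},\qquad S_0(e^{2\Lambda}-1)\lesssim1,\qquad \Omega_k\lesssim m^{-1/4}\Lambda .
$$

*Proof.* Initially $\ell=Y+o(1)$. Stop the flow also if $\max u_k=m^{-1/2}$ or $\Lambda=L^2$. Until then, both $h(u_k)$ and $q(u_k)$ equal $-\ell(1+O(m^{-1/4}))$. So $\Omega_k\lesssim m^{-1/4}\Lambda=o(1)$ and $\dot\ell\le-\ell S/2$.

Lemmas A.1 and A.2 give $S\gtrsim S_0e^{2\Lambda}$. Since $\int S\,d\Lambda\le2\ell(0)$, we obtain $S_0(e^{2\Lambda}-1)\lesssim1$, and hence $\Lambda\lesssim L$. Moreover,
$$
|w_k-w_k(0)|^2\lesssim|\theta_k(0)|^2(e^\Lambda-1)^2\lesssim L/m .
$$
Neither extra stopping condition is therefore reached. Finally, $t_1<\infty$ because $\dot\Lambda\ge m^{-1/4}$. ∎

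## Appendix B. Linear Trap

*Proof of Theorem 1.* Choose $v_1\ge v_0$ with $u_k(0)\le v_0$ and $(|a_k(0)|+|w_k(0)|)^2\le v_1$ for all $k$. Put $N_0=\sum|p_k(0)|$ and $\Lambda_*=1+\log(v_1/v_0)$. We can arrange
$$
mv_0\big(S_0+5(Y+N_0)\Lambda_*\big)\le Y^2/50. \tag{B.1}
$$
In case (a), take $v_0=3L\varepsilon^2$ and $v_1=3L(\nu^2+\varepsilon^2)$. Both $N_0$ and the left side tend to zero, because $m\varepsilon^2$ and $m\nu\varepsilon$ decay polynomially. In case (b), take $v_0=g^2/m$ and $v_1=4v_0$. The left side is then at most $g^2(12Y+14g^2)$.

Set $V=m^{-1/8}$ and $v(t)=9\min(v_0,v_1e^{-\Lambda})$. We claim that for all time
$$
|\mu-\eta|<\eta/100,\qquad \ell>11\eta v,\qquad \max_ku_k<V,\qquad\text{and}\qquad q(V)>0\ \text{ if }t\ge t_1. \tag{B.2}
$$
These hold initially. The first one implies $q(V)>0$ at $t_1$. Suppose $T$ is the first time of failure. On $[0,T]$ all neurons are regular.

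*Stragglers.* A straggler has been one since time zero. While $10\mu u\le\ell$, it has $h,q<0$ and $\dot P\le-\ell P/2$. Then $\min(|w|,P)$ is nonincreasing, since it equals $|w|$ for $p>0$ and $P$ for $p\le0$. This gives $u\le v$, which in turn implies $10\mu u<\ell$. By continuity these statements hold on $[0,T]$.

In particular $\dot p\le0$ for stragglers, so $\sum(p_k)_+\le N_0$. By (5.4) and Lemma A.3,
$$
\sum_k(p_k)_-\le1.01(Y+N_0),\qquad \mu=\eta+O(V),\qquad S\le S_0+5(Y+N_0)\Lambda .
$$
Thus the first condition of (B.2) does not fail.

*Lower bound on $\ell$.* Suppose $\ell=11\eta v$ at $T$. Then $\ell=o(1)$, so (5.4) and Cauchy–Schwarz give $\sum p_k^2\ge(Y^2-o(1))/m$. Also $v\Lambda\le9v_0\Lambda_*$. By (B.1),
$$
\dot\ell\ge-1.1\,\ell S+2.5\,\eta\sum_kp_k^2\ge\frac{\eta Y^2}m\Big(2.5-\frac{109}{50}-o(1)\Big)>0 .
$$
Since $v$ is nonincreasing, this contradicts the choice of $T$.

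*Upper barrier.* By Proposition A.4, the remaining conditions can fail only at some $T>t_1$. If $q(V)=0$, then $h\le q<0$ on $[0,V)$ and $h(V)<0$. By (5.1), $\langle\varphi(u_k),\psi(V)\rangle$ and $\langle\psi(u_k),\psi(V)\rangle$ are nonnegative. So (5.3) gives $\frac d{dt}q(V)>0$, a contradiction. If $q(V)>0$ and $u_k=V$, then $\theta_k\in\mathcal C$ and $\dot u_k=2\beta_kp_kq(V)<0$, again a contradiction. This proves (B.2).

*The limit.* Since $\int_0^\infty\sum|\dot\theta_k|^2<\infty$, we have $\sum|\dot\theta_k|^2\to0$ along some sequence of times tending to infinity. Every neuron satisfies $|\dot\theta_k|^2\gtrsim u_k^3$. For stragglers this follows from $|h|\gtrsim u$. In $\mathcal C$ it follows from $a^2\gtrsim u$ and $q-h\gtrsim u$.

Along that sequence, therefore, $\max u_k\to0$ and
$$
\ell^2S\lesssim\sum_k(|\dot\theta_k|^2+u_k^3+p_k^2u_k)\to0 .
$$
For $t\ge t_1$ we have $\ell\lesssim V$, so $S\ge Y$ by (5.4). Thus $\ell\to0$ along the sequence.

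For each $V'\in(0,V)$ there is now a time at which $\max u_k<V'$ and $q(V')>0$. The upper barrier argument preserves these inequalities afterwards; a straggler cannot reach $V'$, because it has $q<0$. Hence $\max u_k\to0$ and $\ell\to0$ as $t\to\infty$. Finally,
$$
f_t=(\ell-Y)e_1+O\Big(\max_k u_k\sum_k|p_k|\Big)\to\Pi_1y .
$$
As $\sum p_k\to-Y\ne0$, we also have $\max|a_k|\to\infty$. ∎

## Appendix C. Cubic Trap

Fix $\varsigma\in(0,1/10)$ with $\varepsilon^2\le m^{-3/4-2\varsigma}$. Since $S_0\gtrsim1$, Proposition A.4 gives $\Lambda(t_1)=O(1)$. Under $e^{-\Lambda J}$, the sum $\sum p_k$ becomes $\cosh(2\Lambda)\sum p_k(0)-\frac12S_0\sinh(2\Lambda)$. By (5.4), Lemma A.1 and Lemma A.2,
$$
\theta_k(t_1)=\varepsilon D_mG_k+O(m^{-1/4}\varepsilon|G_k|),\qquad D_m=e^{-\Lambda_mJ}\operatorname{diag}(\nu/\varepsilon,1), \tag{C.1}
$$
where $\sinh2\Lambda_m=2Y/(m\nu^2+m\varepsilon^2)$.

It suffices to prove the theorem along subsequences on which $D_m\to D$. Under the hypotheses, either $D$ is invertible or $D(0,1)=(0,1)$. We will use the set
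$$
\mathcal I=\{k:|G_k|\le3,\ |a_k(0)-w_k(0)|\ge\varepsilon/2\},
$$
which has at least $m/2$ elements with high probability.

### C.1 Selection of One Neuron

In this subsection, constants may depend on $y$ and on the initialization scheme. Consider the planar system
$$
\frac{dz}{d\tau}=F_\lambda(z):=(w^3-\lambda w,\ 3aw^2-\lambda a),\qquad z=(a,w).
$$
Let $\mathcal T(z,\lambda)$ be its blow-up time, and let $\mathcal O=\{w\ne0,\ a/w>-1/\sqrt3\}$. In the coordinates $\xi=a/w$ and $\zeta=w^{-2}$,
$$
\frac{d\xi}{d\tau}=\frac{1-3\xi^2}\zeta-\lambda(1-\xi^2),\qquad \frac{d\zeta}{d\tau}=-6\xi+2\lambda\xi\zeta. \tag{C.2}
$$

**Lemma C.1 (Blow-up time).** *The time $\mathcal T(\cdot,0)$ is finite exactly on $\mathcal O$. On each rectangle $[\xi_-,\xi_+]\times[0,\zeta_+]$ with $\xi_->-1/\sqrt3$, and for small $\lambda$, the function $\mathcal T$ is smooth in $(\xi,\zeta,\lambda)$ and satisfies $0\le\mathcal T\lesssim\zeta$. On compact subsets of $\mathcal O$, we have $z\cdot\nabla_z\mathcal T\le-c$ for small $\lambda$.*

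*Proof.* For $\lambda=0$, the complement of $\mathcal O$ is invariant, and there $d|z|^2/d\tau=8aw^3\le0$.

Change time by $d\tau=\zeta\,d\tilde\tau$. Then (C.2) becomes a polynomial system with an equilibrium at $(1/\sqrt3,0)$, both of whose eigenvalues are $-2\sqrt3$. For $\lambda=0$ its basin contains $\{\xi>-1/\sqrt3,\ \zeta\ge0\}$. The basin is open in $(\xi,\zeta,\lambda)$. In it, solutions and their derivatives with respect to these parameters converge exponentially. So $\mathcal T=\int_0^\infty\zeta\,d\tilde\tau$ is smooth and vanishes at $\zeta=0$.

The last claim follows by continuity from $z\cdot\nabla\mathcal T(z,0)=-2\mathcal T(z,0)$. ∎

Choose $G_*\in\mathbb R^2$ with $|G_*|<1$ and $DG_*\in\mathcal O$. Put $\tau_0=4\mathcal T(DG_*,0)$ and
$$
\mathcal K=\{z:|z|\le2\|D\|+1,\ \mathcal T(z,0)\le2\tau_0\}.
$$
This is a compact subset of $\mathcal O$. For $(a,w)=DG$ with $G$ standard Gaussian, set
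$$
b_2=\mathbb E(a^2+w^2)>0,\qquad b_4=\mathbb E(w^4+3a^2w^2),\qquad \bar\lambda=\frac{b_4}{b_2L}.
$$
Define $T_k=\mathcal T(D_mG_k/\sqrt L,\bar\lambda)$ if $|G_k|^2\le4L$ and $D_mG_k/\sqrt L\in\mathcal K$, and $T_k=\infty$ otherwise. These variables are i.i.d.

**Lemma C.2 (Gap).** *With high probability, $\min T_k\le\tau_0/2$. For $\Delta\in(0,1)$, the probability that the two smallest $T_k$ differ by at most $\Delta/L$ is $O(\Delta)+o(1)$.*

*Proof.* Each $G_k/\sqrt L$ falls in a small fixed ball around $G_*$ with probability $\gtrsim m^{-1/2}$. This gives the first claim.

Given the direction of $G_k$, the variable $E=|G_k|^2/2$ is standard exponential. The set where $T_k<\infty$ is empty or an interval ending at $E=2L$. On it, $dT_k/dE\le-c/L$ by Lemma C.1.

The event $\{t\le T_k\le t+\Delta/L,\ E\le3L/2\}$ therefore lies in an interval of length $O(\Delta)$. If the event is nonempty, that interval is followed by one of unit length on which $T_k<t$. So the event has probability $O(\Delta)\Phi(t)$, where $\Phi(t)=\mathbb P(T_k<t)$ is continuous.

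Apart from the event $\max|G_k|^2>3L$, the probability of a small gap is thus at most
$$
C\Delta\,m(m-1)\int\Phi(1-\Phi)^{m-2}\,d\Phi\le C\Delta. \qquad ∎
$$

**Proposition C.3 (One neuron escapes).** *With high probability, after relabelling, there is $t_2>t_1$ such that $\ell>0$ on $[0,t_2]$, and at $t_2$,*
$$
|\theta_1|^2=\varepsilon^2L^5,\qquad \frac{a_1}{w_1}=\frac1{\sqrt3}+o(1),\qquad \max_{k\ge2}|\theta_k|^2\lesssim\varepsilon^2L^3,\qquad \ell\lesssim\varepsilon^2,\qquad \Lambda\lesssim1 .
$$
*Moreover, $\Omega_k(t_2)=o(1)$ for $k\in\mathcal I$.*

*Proof.* Put
$$
z_k=\frac{\theta_k}{\varepsilon\sqrt L},\qquad \tau=\eta\varepsilon^2L(t-t_1),\qquad \lambda=\frac{\ell}{\eta\varepsilon^2L}.
$$
Stop when $\max|z_k|=L^2$, or $\tau=\tau_0$, or $\int\lambda\,d\tau=L^{-1/2}$. Until then, (5.4) gives $\mu=\eta+O(m^{-1/2})$, and all neurons are regular. At $\ell=0$ we would have $\dot\ell>0$, so $\ell$ stays positive.

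Neurons with $|G_k|\le L^{1/4}$ change by a relative amount $o(1)$ and have $\Omega_k=o(1)$, because $|dz_k/d\tau|\lesssim(\lambda+|z_k|^2)|z_k|$. With high probability there are at most $mL^{-11}$ other neurons. By (C.1) and the law of large numbers,
$$
S=m\varepsilon^2(b_2+o(1)),\qquad \sum_k(u_k^2+3p_k^2)=m\varepsilon^4(b_4+o(1)).
$$
Now $\dot\ell=-(1+o(1))\ell S+(1+o(1))\eta\sum(u_k^2+3p_k^2)$. Hence
$$
\ell=\eta\varepsilon^2(b_4/b_2+o(1))+O(m^{-1/4}e^{-c(t-t_1)}). \tag{C.3}
$$
Thus $\int|\lambda-\bar\lambda|\,d\tau=o(1/L)$, and the third stopping condition is never reached. Furthermore, for a function $\omega$ common to all neurons,
$$
\Big|\frac{dz_k}{d\tau}-F_{\bar\lambda}(z_k)\Big|\le\omega(\tau)|z_k|,\qquad \int\omega\,d\tau=o(1/L). \tag{C.4}
$$

If $T_k=\infty$, then $D_mG_k/\sqrt L$ lies in a fixed compact set on which $\mathcal T(\cdot,0)\ge2\tau_0$. By continuous dependence, $|z_k|=O(1)$ up to the stopping time.

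If $T_k<\infty$, then $(\xi,\zeta)$ stays in a fixed rectangle of Lemma C.1. Indeed, the first term in (C.2) moves $\xi$ towards $1/\sqrt3$, the perturbations have integral $o(1)$, and $\tau\le\tau_0$. The gradient of $\mathcal T$ is bounded on this rectangle, so (C.4) gives
$$
\mathcal T(z_k(\tau),\bar\lambda)=T_k-\tau+o(1/L). \tag{C.5}
$$
The left side is nonnegative and $\min T_k\le\tau_0/2$. So we stop because some neuron, labelled $1$, reaches $|z_1|=L^2$. Call this time $t_2$. Then $\mathcal T(z_1,\bar\lambda)\lesssim L^{-4}$.

Apply Lemma C.2 with $\Delta\ge1/L$ tending to zero so slowly that the errors in (C.5) are $o(\Delta/L)$. Then $T_1$ is the minimum, and every other neuron with $T_k<\infty$ has $\mathcal T(z_k,\bar\lambda)\ge1/(2L^2)$. By Lemma C.1, $|z_k|\lesssim L$.

For neuron $1$, $\zeta$ has fallen from order one to order $L^{-4}$. The elapsed $\tilde\tau$-time is therefore $\gtrsim\log L$, and (C.2) with (C.4) gives $\xi=1/\sqrt3+o(1)$. Finally, $\tau(t_2)\gtrsim1$, so (C.3) gives $\ell(t_2)\lesssim\varepsilon^2$. ∎

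### C.2 Entry into the Trap

By oddness, we may take $w_1>0$. Write
$$
a=a_1,\qquad s=u_1,\qquad Q=q(s),\qquad s_0=\eta/\kappa_0 .
$$
The neurons $k\ge2$ form the *bulk*. Sums over them are denoted by $\sum_b$, and $S_b=\sum_b|\theta_k|^2$.

We choose $\delta$ small, then $R\ge1/\delta$ large, then $\eta\le\delta$ small, and finally $m$ large. From now on, unmarked constants depend only on $\sigma,\rho,M$. Constants in $\lesssim_*$, $\gtrsim_*$ and $\asymp_*$ may also depend on $\delta,R,\eta$ and on the initialization scheme.

By (5.4),
$$
\sum\nolimits_b\alpha_kp_k=\ell-Y-\alpha_1p_1. \tag{C.6}
$$
In particular, $S_b\ge Y$ whenever $p_1\ge0$ and $\ell\le Y/4$.

**Proposition C.4.** *There is $t_3>t_2$ such that $\ell>0$ on $[0,t_3]$, and at $t_3$,*
$$
a\ge \sqrt{Rs_0},\qquad 0.5s_0<s<0.7s_0,\qquad 0<Q<2\delta^2\eta s_0,\qquad \ell\le C(\delta,R)\eta^3 .
$$
*At this time, $\Lambda\lesssim_*1$, $\max_b|\theta_k|^2\lesssim_*\varepsilon^2L^3$, and $\Omega_k=o(1)$ for $k\in\mathcal I$.*

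*Proof.* Put $(\hat a,\hat w)=\theta_1/\sqrt{s_0}$ and $\hat t=\eta s_0t$. Consider
$$
\frac{d\hat a}{d\hat t}=\hat w^3(1-\hat w^2),\qquad \frac{d\hat w}{d\hat t}=\hat a\hat w^2(3-5\hat w^2). \tag{C.7}
$$
Start from $\hat w=0.1$ and $\hat a/\hat w\in[1/2,2/3]$. Then $\hat a\to\infty$, and $\hat w^2$ increases to $3/5$ without reaching it. Fix a duration $\hat t_*$ after which all these solutions have $\hat a^2\ge2R$ and $3-5\hat w^2<\delta^2$. In this proof, unmarked constants may also depend on $\hat t_*$.

We follow the true flow from $t_2$ while
$$
0<\ell<Y/4,\qquad 0<a<Cw_1,\qquad Q>0,\qquad s<s_0,\qquad \max\nolimits_b|\theta_k|^2<\varepsilon^2L^4 .
$$
Then $s$ increases, $\mu=\eta(1+O(\eta))$ and $\kappa=\kappa_0+O(\eta)$. Since $S_b\ge Y$, equation (5.3) gives
$$
\dot\ell\le-\tfrac12S_b(\ell-C\varepsilon^2L^4-C\eta s^2).
$$
As $s\gtrsim\varepsilon^2L^5$, it follows that
$$
\ell\lesssim\varepsilon^2L^4+\eta s^2\lesssim\eta^2s. \tag{C.8}
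$$
So the true neuron solves (C.7) with an error $O(\eta)$ inside each bracket. Also $\ell$ cannot vanish, because at $\ell=0$ all $A_k,B_k$ are nonnegative and $A_1>0$.

While $\hat w\le0.1$, the interval $\hat a/\hat w\in[1/2,2/3]$ is invariant and $\dot s\gtrsim\eta s^2$. Thus $\hat w$ reaches $0.1$ in time $\lesssim_*(\varepsilon^2L^5)^{-1}$. Let $t_3$ be a further $\hat t_*/(\eta s_0)$ later. For small $\eta$, continuous dependence gives the assertions on $a,s,Q$ and keeps $Q>0$ throughout.

Finally, (C.8) gives $\int_{t_2}^{t_3}\ell\lesssim_*1$, and for bulk neurons $\int_{t_2}^{t_3}\omega_k\lesssim_*1/L$. Lemma A.2 gives $|\theta_k|^2\lesssim_*\varepsilon^2L^3$. So none of the provisional bounds fails before $t_3$. ∎

### C.3 Invariance of the Trap

Let $t_4$ be the first time after $t_3$ at which $a^{2/3}=m^{1/4-\varsigma}$. Set $\chi=0$ for $t\le t_4$ and $\chi=1$ afterwards. Define
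$$
\begin{gathered}
V=\delta\eta(1+\sqrt\eta\,a)^{-2/3},\qquad X=q(V),\\
W=(1+\Gamma s^2)X-Q,\qquad Z=Q+(1+\chi\Gamma s^2)\ell+\frac{\kappa_0s^3}{3a^2}.
\end{gathered}
$$
The level $V$ is a moving upper barrier for the bulk. The conditions $\ell,X>0$ place a zero of $q$ in $(0,V)$, and $W,Z>0$ keep $s$ close to the next zero.

**Proposition C.5.** *For all $t\ge t_3$:*

- *(H1) $\ell,X,W,Z>0$.*
- *(H2) $0<s<s_0$, $\ \ell+|Q|<\sqrt\delta\,s^2$, $\ \sum_b|p_k|u_k<\sqrt\delta\,\eta$, and $\max_bu_k<2V$.*
- *(H3) Every bulk straggler has $P_k^2<m^{-3/4-3\varsigma/2}e^{-\Lambda}$.*
- *(H4) If $t\le t_4$, then $\max_b|\theta_k|^2<m^{-3/4}$.*

*Proof.* At $t_3$ we have $X\asymp\delta\eta^2$, so Proposition C.4 gives all four statements. At $t_4$, the function $Z$ only jumps upwards. Suppose there is a first time of failure $T<\infty$. We work on $[t_3,T]$, and write $\approx$ for equality up to a factor $1+O(\sqrt\delta)$.

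**Step 1: the escaped neuron.** By (5.2) and (H2), $|\mu|\lesssim s$. Then (5.4) gives $|p_1|s\lesssim\eta$ and $\kappa=\kappa_0+O(\eta^2)$. Using (5.2) again,
$$
\mu\approx\tfrac53\kappa_0s,\qquad h(s)\approx\tfrac23\kappa_0s^2,\qquad q'(s)\approx-5\kappa_0s,\qquad \tfrac53\kappa_0s+\Gamma p_1s\approx\eta. \tag{C.9}
$$
Hence $\dot a\asymp s^{5/2}$, $s\le0.7s_0$ and $a^2\ge Rs$. The last relation in (C.9) also gives
$$
V\asymp\delta s,\qquad 0\le-\dot V\lesssim Vs^4/\eta\lesssim s^4, \tag{C.10}
$$
and
$$
s\asymp_*a^{-2/3},\qquad p_1\asymp_*a^{2/3},\qquad \tfrac d{dt}a^2\asymp p_1s^2\asymp_*\mu. \tag{C.11}
$$
In particular, all bulk neurons are regular and $s$ does not vanish.

We have $\ell+X=\langle r,\psi(V)\rangle\asymp\delta s^2$. Together with (H1), this gives $\ell+|Q|\lesssim(\delta+1/R)s^2\lesssim\delta s^2$. So the first two conditions of (H2) do not fail.

**Step 2: delayed condensation.** Let $t\le t_4$. By (H4) and (C.11), bulk neurons satisfy
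$$
\int_{t_3}^t\omega_k\lesssim m^{-3/4}\int_{t_3}^t\mu\lesssim_*m^{-3/4}a^2\le m^{-3\varsigma}.
$$
Lemma A.2 gives $|\theta_k|^2\lesssim_*\varepsilon^2L^3e^{2\Lambda}$. For $k\in\mathcal I$ it gives
$$
\theta_k=\tfrac12(a_k(0)-w_k(0))e^{\Lambda}(1,-1)+\tfrac12(a_k(0)+w_k(0))e^{-\Lambda}(1,1)+o(\varepsilon e^\Lambda). \tag{C.12}
$$
By (C.6) and (H3), $\sum_b|p_k|\lesssim_*m^{1/4-\varsigma}$. Summing $-p_k$ over $\mathcal I$ and using (C.12), we get $m\varepsilon^2e^{2\Lambda}\lesssim_*m^{1/4-\varsigma}$. Thus $|\theta_k|^2\lesssim_*L^3m^{-3/4-\varsigma}$, and (H4) does not fail.

Since $s\gtrsim_*m^{-1/4+\varsigma}$,
$$
\sum\nolimits_b|\theta_k|^4\le m^{-1/2}=o(s^2),\qquad \max\nolimits_bu_k=o(V)\qquad(t\le t_4). \tag{C.13}
$$
So (H2) does not fail up to $t_4$.

At $t_4$, (C.6) gives $m^{1/4-\varsigma}\lesssim_*m\varepsilon^2L^3e^{2\Lambda}$, and hence $e^{2\Lambda}\gtrsim_*m^\varsigma L^{-3}$. By (C.12), every $k\in\mathcal I$ then lies in $\mathcal C$, with $|a_k|,|w_k|\gtrsim\varepsilon e^\Lambda$. Lemma A.3 yields
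$$
\theta_k\in\mathcal C,\qquad a_k^2\gtrsim_*1/m\qquad(k\in\mathcal I,\ t\ge t_4). \tag{C.14}
$$

**Step 3: the bulk after $t_4$.** Let $\sum_c$ denote the sum over bulk neurons in $\mathcal C$. By (H3), the bulk stragglers have total squared norm $o(p_1)$. So (C.6) gives
$$
\sum\nolimits_c|p_k|\approx\sum\nolimits_b|p_k|\approx p_1,\qquad \sum\nolimits_bu_k\lesssim p_1,\qquad \sum\nolimits_b|p_k|u_k\lesssim Vp_1\lesssim\delta\eta .
$$
The third condition of (H2) therefore does not fail. Moreover,
$$
\tfrac d{dt}\sum\nolimits_b(a_k^2-u_k)=2\sum\nolimits_bp_k\big(\alpha_kh(u_k)-\beta_kq(u_k)\big)\lesssim sVp_1\lesssim\delta\,\tfrac d{dt}a^2 .
$$
Since $S_b(t_4)\le m^{1/4}=o(a^2)$ and $p_1=o(a^2)$, we conclude that
$$
S_b\le a^2\qquad(t\ge t_4). \tag{C.15}
$$

Next we bound $\Lambda$ from below. The function $S_c=\sum_c\varrho_k$ has only upward jumps. By Lemma A.3, Hölder's inequality and (C.11),
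$$
\dot S_c\gtrsim\mu\sum\nolimits_c|p_k|u_k\ge\mu\frac{(\sum_c|p_k|)^3}{(\sum_c|a_k|)^2}\gtrsim_*\frac{a^2}{mS_c}\,\frac d{dt}a^2 .
$$
Put $\vartheta=a^{2/3}m^{-1/4}$. For $\vartheta\ge1$, integration gives $S_c\gtrsim_*a^2/\sqrt m=\vartheta^3m^{1/4}$. On the other hand, Lemma A.3(ii), (H3) and (H4) give $S_c\lesssim_*m^{1/4}+\Lambda a^{2/3}$. Hence
$$
\vartheta^2\lesssim_*1+\Lambda. \tag{C.16}
$$
This is trivial for $\vartheta\le1$, so it holds on all of $[t_3,T]$.

It follows that
$$
\int_{t_3}^T\mu e^{-\Lambda}dt\lesssim_*m^{3/4}\int e^{-\Lambda}\,d(\vartheta^3)\lesssim_*m^{3/4}.
$$
By Lemma A.3(iii), a straggler satisfies $\frac d{dt}\log(P_k^2e^\Lambda)\le72\mu P_k^2$. By (H3), the integral of the right side is $o(1)$. Therefore $P_k^2e^\Lambda\lesssim_*\varepsilon^2L^3$, and (H3) does not fail.

Finally, $V\asymp_*m^{-1/4}/\vartheta$. So (H3) and (C.16) show that all bulk stragglers have $u_k=o(V)$.

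**Step 4: the bulk follows the barrier.** Let $t\ge t_4$. In this step all constants may depend on $\delta,R,\eta$.

A bulk neuron with $u_k>V$ lies in $\mathcal C$, so $\varrho_k\gtrsim V$ and $|p_k|\asymp\sqrt{\varrho_kV}$. Since $X\ge0$, we have $q(u_k)\gtrsim V(u_k-V)$. By (C.10) and Lemma A.3,
$$
\tfrac d{dt}(u_k-V)\le-c\varrho_k^{1/2}V^{3/2}(u_k-V)+CV^5,\qquad \dot\varrho_k\le C\varrho_k^{1/2}V^{5/2}.
$$
Let $U_k=C_1V^{7/2}(\varrho_k+C_2V)^{-1/2}$. For $C_2$ large,
$$
\dot U_k/U_k\ge-CV^4-(C/C_2)\varrho_k^{1/2}V^{3/2}\ge-\tfrac c2\varrho_k^{1/2}V^{3/2}.
$$
For $C_1$ large, it follows that $\frac d{dt}(u_k-V-U_k)<0$ whenever $u_k-V=U_k$. At $t_4$, and at any later entry into $\mathcal C$, we have $u_k<V$. Hence $u_k-V\le U_k\lesssim V^3$, and the last condition of (H2) does not fail. Also,
$$
\sum\nolimits_ba_k^2(u_k-V)_+\lesssim_*V^3\sum\nolimits_b|p_k|\lesssim_*s^2. \tag{C.17}
$$

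**Step 5: the restoring force of the bulk.** Let $C_0$ be any constant depending only on $\sigma,\rho,M$. We claim that our choice of parameters ensures
$$
\sum\nolimits_b(g_kA_k+g_k'B_k)\le6a^2X-C_0s^3\qquad\text{for all }g_k,g_k'\in[\tfrac12,2]. \tag{C.18}
$$

For $t\le t_4$, the left side is at most $-\ell S_b/3+o(s^3)$, by (C.13). Since $\ell+X\asymp\delta s^2$,
$$
\tfrac13\ell S_b+6a^2X\gtrsim\delta s^2\min(Y,a^2)\gtrsim\delta\min(1/\eta,R)\,s^3 .
$$
This proves (C.18) for large $R$ and small $\eta$.

For $t>t_4$, we use that on $[0,2V]$,
$$
h(u)\le X-c\mu V,\qquad q(u)\le X+C\mu(u-V)_+-c\mu(V-u)_+ .
$$
The left side of (C.18) is then at most
$$
3XS_b+C\mu\sum\nolimits_ba_k^2(u_k-V)_+-c\mu\sum\nolimits_b\big[u_kV+a_k^2(V-u_k)_+\big].
$$
The first term is at most $3a^2X$ by (C.15). The second is $\lesssim_*s^3$ by (C.17). By (C.14), each bracket with $k\in\mathcal I$ is $\gtrsim_*V\min(V,1/m)$. The negative term thus has size $\gtrsim_*s^3\min(m,1/s)$. As $s\lesssim_*m^{-1/4+\varsigma}$, this proves (C.18) for large $m$.

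**Step 6: the four signs.** Only (H1) can still fail. At $T$ its four quantities are nonnegative. We show that any one that vanishes has positive derivative, which is a contradiction.

By (5.1),
$$
\langle\varphi(u),\psi(v)\rangle=3\Gamma uv(1+O(u+v)),\qquad \langle\psi(u),\psi(v)\rangle=9\Gamma uv(1+O(u+v)).
$$
We also use $A_1\approx\frac23\kappa_0s^3$, $B_1\approx a^2Q$ and $\dot s\approx2p_1Q$. By (C.10), $|q'(V)\dot V|\lesssim s^5$.

*Case $\ell=0$.* The inequality $Z\ge0$ gives $a^2Q\ge-\kappa_0s^3/3$, so $A_1+B_1>0$. All bulk terms are nonnegative. Hence $\dot\ell>0$.

*Case $X=0$.* The inequality $W\ge0$ gives $Q\le0$, so $B_1\le0$. By (5.3), for some weights $g_k,g_k'\approx1$,
$$
\dot X\ge-Cs^3-\sum\nolimits_b(g_kA_k+g_k'B_k).
$$
This is positive by (C.18).

*Case $W=0$.* Here $Q\ge X\ge0$, so $\dot s\ge0$. The contribution of $\dot r$ to $\dot W$ is $-\Gamma s^2\sum_k(g_kA_k+g_k'B_k)$, where $g_1\approx-2$, $g_1'\approx-8$, and $g_k,g_k'\approx1$ in the bulk. The remaining terms are
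$$
(1+\Gamma s^2)q'(V)\dot V+(2\Gamma sX-q'(s))\dot s\ge-Cs^5 .
$$
Therefore, by (C.18),
$$
\dot W\ge\Gamma s^2\Big[7a^2X-Cs^3-\sum\nolimits_b(g_kA_k+g_k'B_k)\Big]>0 .
$$

*Case $Z=0$.* Here $Q<0$, $|Q|\ge\ell$ and $a^2|Q|\ge\kappa_0s^3/3$. Since $Q+\ell=\langle r,\psi(s)\rangle$,
$$
\begin{aligned}
\dot Z={}&\sum_k\Big[A_k\big(\chi\Gamma s^2-\langle\varphi(u_k),\psi(s)\rangle\big)+B_k\big(\chi\Gamma s^2-\langle\psi(u_k),\psi(s)\rangle\big)\Big]\\
&+\Big(q'(s)+2\chi\Gamma s\ell+\frac{\kappa_0s^2}{a^2}\Big)\dot s-\frac{2\kappa_0s^3}{3a^3}\dot a .
\end{aligned}
$$
In the second line, the first term is $\approx10\kappa_0sp_1|Q|$. The second has size at most $2|Q|\dot a/a\lesssim sp_1|Q|/R$. So the second line is positive.

The term $k=1$ of the sum is at least
$$
\Gamma s^2a^2|Q|\,\big[(9-\chi)-2(3-\chi)-O(\sqrt\delta)\big]\ge2\Gamma s^2a^2|Q|\gtrsim s^5 .
$$
If $\chi=0$, the bulk contributes at least $-Cs^3\sum_b|\theta_k|^4=-o(s^5)$, by (C.13). If $\chi=1$, the bulk coefficients lie in $[0,\Gamma s^2]$, and $h(u_k),q(u_k)\ge-\ell$. By (C.15), the bulk then contributes at least
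$$
-1.1\,\Gamma s^2\ell S_b\ge-1.1\,\Gamma s^2a^2|Q| .
$$
In both cases $\dot Z>0$.

No condition fails at $T$, so the proposition holds for all time. ∎

*Proof of Theorem 2.* By Proposition C.5 and (C.11), $\dot a\asymp_*a^{-5/3}$ for all $t\ge t_3$. Hence $a\to\infty$ and $s\to0$. By (H2) and (C.9), $\ell$, $\mu$ and $\max_ku_k$ tend to zero. Thus $\Pi_3r\to0$. Finally, by (5.1),
$$
\|(I-\Pi_3)f_t\|\lesssim\sum_k|p_k|u_k^2\lesssim\eta s\to0 .
$$
Therefore $f_t\to\Pi_3y$. ∎
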